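# Bounding the accuracy lost to locking in Chebyshev filtered subspace iteration, with application to the ChASE algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chebyshev filtered subspace iteration, as organized in ChASE, freezes converged vectors and projects them out once per application of the filter. We ask how accurate these locked vectors must be, and answer in exact arithmetic. For a fixed filter and a small locking error, we bound the limiting error of the remaining vectors from both sides. Its leading term is quadratic in the locking error and proportional to the ratio $\Gamma$ by which the filter favors locked over active vectors. With a deflated residual test, and filters that uniformly amplify the leading Ritz value, we prove termination when $\mathrm{tol}\cdot\Gamma$ is below an explicit, inverse polynomial threshold. Conversely, $\mathrm{tol}\cdot\Gamma\ge100$ can produce infinite runs. On a $4\times4$ matrix, with a fixed filter interval and the tolerance and degrees of published ChASE experiments, a complex Gaussian start gives an infinite run with probability above $0.9$.

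## 1. Introduction

Chebyshev filtered subspace iteration computes the lowest eigenpairs of a Hermitian matrix by alternating a polynomial filter, a QR factorization and a Rayleigh–Ritz step. The lowest pairs converge first. To save work they are *locked*: they are no longer filtered, and they only take part in the orthogonalization of the remaining *active* vectors.

Di Napoli and Wu [1] estimate the condition number of the block that enters the QR factorization in the ChASE library. When $k$ vectors are locked and the filter has degree $m$, their estimate drops from $|\rho_1|^m$ to $|\rho_{k+1}|^m$, where $|\rho_a|^{-1}$ is the convergence ratio of the $a$th eigenpair. The derivation treats the locked vectors as exact. This looks harmless, since they have passed the residual test.

In this work we keep the neglected terms. The filter still amplifies the locked directions by about $|\rho_1|^m$, and the QR factorization removes those directions with slightly wrong vectors. Each iteration therefore injects a fixed error into the active block. We determine the size of this error, give conditions under which the algorithm terminates in spite of it, and show that it can otherwise run forever. Rounding errors play no role.

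### 1.1. Locking and its known limitations

Locking goes back at least to Rutishauser [2], who also limited the polynomial degree in order to control rounding errors. The variant studied here is *hard* locking in the terminology of Knyazev [3]. If the projection follows every multiplication by the matrix, one is iterating with the matrix compressed to the complement of the locked vectors; see [4, §2.7]. Lin, Lu and Bai [5] prove backward stability of the alternative, Hotelling's deflation, given an eigensolver that reaches the prescribed residual at each stage.

The closest earlier work is that of Stathopoulos [6]. He showed that the residual of an active vector can retain a component of size up to $\sqrt k\,\mathrm{tol}$ along the locked vectors, so that it never passes the test. The missing information then lies in the span of the locked vectors. The remedy is to discount that component and to finish with a Rayleigh–Ritz step. This problem is also discussed for ChASE in [7, §3.4]. The effect studied here is different. It can grow exponentially with the degree, it survives the modified test, and the missing information lies outside the whole search space.

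It is known that an inexactly applied filter generally permits convergence only down to a floor [8, 9, 10]. Horning and Nakatsukasa [11] show that the rounding errors caused by one strongly amplified eigenvalue are corrected by later iterations. Here the filter is applied exactly, and the error persists because its source is frozen. We are not aware of an earlier quantitative analysis of this mechanism.

### 1.2. The ChASE iteration with locked vectors

Let $A\in\mathbb C^{n\times n}$ be Hermitian, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $x_i$. We seek $\mathsf{nev}$ eigenpairs with a search space of dimension $\ell\ge\mathsf{nev}$. Fix $\beta\ge\lambda_n$ and put $L=\beta-\lambda_1$. The filter of degree $m\ge1$ for the interval $[\alpha,\beta]$ is

$$
p(\lambda)=C_m\!\left(\frac{c-\lambda}{e}\right),\qquad c=\frac{\alpha+\beta}2,\quad e=\frac{\beta-\alpha}2,
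$$

where $C_m$ is the Chebyshev polynomial of the first kind. For $\lambda_a\le\alpha$ we have $p(\lambda_a)=\frac12(|\rho_a|^m+|\rho_a|^{-m})$. A different normalization of $p$ would not change any subspace.

**Algorithm 1.** Start with an empty $W$ and $V\in\mathbb C^{n\times\ell}$. Repeat the following steps, stopping as soon as the number $k$ of columns of $W$ reaches $\mathsf{nev}$.

1. Apply a filter to each column of $V$. The filter may depend on the column and on the iteration.
2. Compute a QR factorization of $[W\ V]$ and keep the last $\ell-k$ columns of the orthonormal factor.
3. Replace $V$ by the Ritz vectors of $A$ in the span of these columns.
4. While the *leading* active pair $(\theta,v)$, the one with the smallest Ritz value, passes the residual test, move $v$ from $V$ to $W$.

The restriction to the active subspace in step 2 is line 6 of [7, Algorithm 1]. We do not analyze variants whose Rayleigh–Ritz step includes the locked vectors.

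Write $\mathcal W$ for the range of $W$ and $P=I-WW^H$. The *search space* $\mathcal S$ is the range of $[W\ V]$. We distinguish the residual and the *deflated residual*,

$$
\varrho=\|(A-\theta I)v\|,\qquad r=\|P(A-\theta I)v\|.
$$

Our termination results test $r$, which removes the problem described in [6]. Our counterexamples hold for both tests. Unmarked norms are Euclidean or spectral.

### 1.3. The stagnation floor and two locking rules

Suppose that a vector proportional to $x_1+F$ is locked, with $F\perp x_1$ small, and that the filter is fixed. Let $X_3=[x_{\ell+1},\dots,x_n]$. From a generic active block the search space converges to a limit $\mathcal S_\infty$, and

$$
\operatorname{dist}(x_j,\mathcal S_\infty)\approx\frac{p(\lambda_1)}{p(\lambda_j)}\,|x_j^HF|\,\|X_3^HF\|,\qquad 1<j\le\ell .\tag{1.1}
$$

Corollary 2.4 gives conditions under which (1.1) holds within a factor of $3$. Theorem 2.3 treats any number of locked vectors.

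If both error factors in (1.1) are of order $\mathrm{tol}$, the floor exceeds $\mathrm{tol}$ once $\mathrm{tol}\cdot p(\lambda_1)/p(\lambda_j)$ is large. This is indeed the threshold. Suppose that the filters applied to the leading pair stay bounded at $\lambda_1$, and that they satisfy $\theta<\alpha$ and $1-p(\theta)^{-2}\ge\delta_0>0$. Theorem 3.2 then shows that Algorithm 1 terminates if

$$
\frac{\mathrm{tol}}{\alpha-\lambda_1}\cdot\frac{p(\lambda_1)}{p(\theta)}\le\frac{\delta_0}{2\,\mathsf{nev}\,m^2}.\tag{1.2}
$$

No spectral gap is required, and degrees and intervals may vary. Notice that (1.2) is an *upper* bound on the tolerance. For a given filter, it is the loose tolerances that are dangerous.

When (1.2) fails, the strongly amplified vectors can be locked later. Corollary 3.3 shows that a locking threshold of roughly $\min\{\mathrm{tol},(\mathrm{tol}/|\rho_a|^{\bar m})^{1/2}\}$ suffices, where $\bar m$ is the maximal degree. This rule assumes a fixed interval, a tolerance that is polynomially small in $\bar m$ and $\mathsf{nev}$, and that no eigenvalue is skipped.

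In the opposite direction, Theorem 4.3 gives a fixed matrix with infinite runs for all odd degrees and all $\mathrm{tol}\le10^{-3}$ such that $\mathrm{tol}\cdot p(\lambda_1)/p(\lambda_2)\ge100$. Theorem 4.4 gives infinite runs from a random start, with a fixed interval and the parameters used in [1].

Section 2 describes the iteration with locked vectors and its limit. Section 3 proves the termination results, and Section 4 constructs the infinite runs. Section 5 concludes.

## 2. Spectral decomposition of the iteration with locked vectors

Let $A_W$ and $B_W$ be the compressions of $A$ and $p(A)$ to $\mathcal W^\perp$. Steps 1 and 2 map an active vector $v$ to $B_Wv$, whereas the deflated residual vanishes at the eigenvectors of $A_W$. In general $B_W\ne p(A_W)$. We first bound this discrepancy and then compute its effect on the limit.

### 2.1. Properties of the Chebyshev polynomials

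Let $U_j$ be the Chebyshev polynomials of the second kind. For $\nu\ge1$ we have $|C_j|\le C_j(\nu)$ and $|U_j|\le U_j(\nu)$ on $[-1,\nu]$.

The zeros of $C_m$ and of its nonzero derivatives lie in $(-1,1)$. Hence on $(-\infty,\alpha]$ the filter is at least $1$, decreasing and convex, and $p''$ is nonincreasing. With square brackets denoting divided differences, for $\lambda<\omega\le\alpha$ we have

$$
p[\lambda,\omega,\omega]\le\min\left\{\frac{p''(\lambda)}2,\ \frac{p(\lambda)}{(\omega-\lambda)^2}\right\},\qquad
p''(\lambda)\le\frac{m^2p(\lambda)}{(\alpha-\lambda)(\beta-\lambda)}.\tag{2.1}
$$

The first inequality follows from Taylor's formula at $\omega$. The second follows from the differential equation $(x^2-1)C_m''=m^2C_m-xC_m'$.

We also need the solution of the inhomogeneous recurrence, a standard tool in stability analyses such as [12]. If $Y_0=0$, $Y_1=N_0$ and $Y_{j+1}=2KY_j-Y_{j-1}+2N_j$ for $j\ge1$, then

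$$
Y_j=\sum_{i<j}d_i\,U_{j-1-i}(K)\,N_i,\qquad d_0=1,\quad d_i=2\ \ (i\ge1).\tag{2.2}
$$

The scalar choice $K=x$, $N_i=C_i(y)$ gives

$$
C_j[x,y]=\sum_{i<j}d_i\,U_{j-1-i}(x)\,C_i(y).\tag{2.3}
$$

### 2.2. The compressed filter

**Lemma 2.1.** *Let $R=PAW$ and $\omega=\lambda_{\min}(A_W)$. If $\omega\le\alpha$, then*

$$
\|B_W-p(A_W)\|\le\|R\|^2\,p[\lambda_1,\omega,\omega].
$$

*Proof.* Put $H=(cI-A)/e$ and $S=PHW=-R/e$, and let $H_W$ be the compression of $H$ to $\mathcal W^\perp$. The spectra of $H$ and $H_W$ lie in $[-1,\xi]$ and $[-1,\nu]$, where $\xi=(c-\lambda_1)/e$ and $\nu=(c-\omega)/e\ge1$.

On $\mathcal W^\perp$ we have $H-H_W=WS^H$. As maps defined on $\mathcal W^\perp$, the differences $C_j(H)-C_j(H_W)$ therefore satisfy (2.2) with $K=H$ and $N_i=WS^HC_i(H_W)$. Multiplying by $W^H$ and using (2.3), we obtain

$$
\|W^HC_j(H)P\|\le\|S\|\sum_{i<j}d_iU_{j-1-i}(\xi)C_i(\nu)=\|S\|\,C_j[\xi,\nu].
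$$

Next, $PH=H_WP+SW^H$. So the differences $PC_j(H)-C_j(H_W)$, again on $\mathcal W^\perp$, satisfy (2.2) with $K=H_W$ and $N_j=SW^HC_j(H)P$. It follows that

$$
\|B_W-p(A_W)\|\le\|S\|^2\sum_{j<m}d_jU_{m-1-j}(\nu)\,C_j[\xi,\nu]=\|S\|^2\,C_m[\nu,\xi,\nu].
$$

The last equality is the divided difference of (2.3) in the variable $y$. Finally, $C_m[\nu,\xi,\nu]=e^2p[\lambda_1,\omega,\omega]$. ∎

Let $w_1,\dots,w_k$ be the locked vectors in the order of locking. Let $\theta_i$ and $\varepsilon_i$ be the Ritz value and the deflated residual of $w_i$ when it was locked. Denote by $A_i$ the compression of $A$ to $\{w_1,\dots,w_i\}^\perp$, with $A_0=A$, and put $\omega_i=\lambda_{\min}(A_{i-1})$. Then $\lambda_1=\omega_1\le\dots\le\omega_{k+1}$ and $\omega_i\le\theta_i$.

**Proposition 2.2.** *If $\omega_{k+1}\le\alpha$, then*

$$
\|B_W-p(A_W)\|\le\eta:=\sum_{i=1}^k\varepsilon_i^2\,p[\omega_i,\omega_{i+1},\omega_{i+1}]\le\frac12\sum_{i=1}^k\varepsilon_i^2\,p''(\omega_i).\tag{2.4}
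$$

*Proof.* Apply Lemma 2.1 to $A_{i-1}$ and the single vector $w_i$, for which $\|R\|=\varepsilon_i$. Compress the $k$ resulting differences to $\mathcal W^\perp$ and add them. The sum telescopes to $B_W-p(A_W)$. The second inequality follows from (2.1). ∎

### 2.3. The limit of the search space

Now fix $W$ and one filter $p$ for all active vectors, with $1\le k<\ell<n$ and $\lambda_\ell\le\alpha$. Write $b_i=p(\lambda_i)$. As in [1], split the eigenvectors into blocks $X_1,X_2,X_3$ with $k$, $\ell-k$ and $n-\ell$ columns.

Suppose that $\mathcal W$ is the range of $X_1+F$, where $X_1^HF=0$. The locking error enters through the matrix

$$
G=F\operatorname{diag}(b_1,\dots,b_k)\,F^H .
$$

Put $f=\|F\|$, $g=\|G\|$ and $\mu=g+\max_{i>\ell}|b_i|$.

**Theorem 2.3.** *Assume $\mu<b_\ell$. Then $B_W$ has $\ell-k$ eigenvalues that are at least $b_\ell$, and all the others lie in $[-\mu,\mu]$. Let $\mathcal V_\infty$ be the invariant subspace of the former, and let $\mathcal S_\infty=\mathcal W\oplus\mathcal V_\infty$.*

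1. *If no nonzero vector of the initial active space is orthogonal to $\mathcal V_\infty$, then steps 1–3 make the search space converge to $\mathcal S_\infty$ with ratio at most $\mu/b_\ell$.*
2. *For $k<j\le\ell$,*

$$
\frac{\|X_3^HGx_j\|-\Delta_j}{b_j+\mu}\le\operatorname{dist}(x_j,\mathcal S_\infty)\le\frac{\|X_3^HGx_j\|+\Delta_j}{b_j-\mu},\tag{2.5}
$$

*where $\Delta_j=\phi\,\|Gx_j\|+\mu f\,\|F^Hx_j\|$ and $\phi=f+2g/(b_\ell-\mu)$.*

*Proof.* Put $B=p(A)$. The range of $[X_1\ X_2]$ meets $\mathcal W^\perp$ in a space of dimension at least $\ell-k$, on which the Rayleigh quotient of $B$ is at least $b_\ell$.

The vectors $u\in\mathcal W^\perp$ with $X_2^Hu=0$ form a space of dimension at least $n-\ell$. They satisfy $X_1^Hu=-F^Hu$, and hence

$$
u^HBu=u^HGu+\sum_{i>\ell}b_i|x_i^Hu|^2\le\mu\|u\|^2 .
$$

Also $B\succeq-\mu I$. The min–max principle gives the statement on the eigenvalues. Part 1 is then the standard convergence theorem for subspace iteration [13], applied to $B_W$.

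Let $\Pi$ be the orthogonal projector onto $\mathcal S_\infty^\perp$ and let $N=\Pi B\Pi$, so that $\|N\|\le\mu$. The invariance of $\mathcal V_\infty$ gives $\Pi Bu=Nu$ for all $u\in\mathcal W^\perp$. Take $u=x_j-X_1F^Hx_j$, which lies in $\mathcal W^\perp$, and use $\Pi X_1=-\Pi F$. The result is the exact identity

$$
(b_jI-N)\,\Pi x_j=-\Pi Gx_j+NFF^Hx_j,\qquad k<j\le\ell.\tag{2.6}
$$

In block form, (2.6) reads

$$
\Pi X_2\operatorname{diag}(b_{k+1},\dots,b_\ell)=N\Pi X_2-\Pi GX_2+NFF^HX_2 .
$$

Since $\mu f^2\le b_kf^2\le g$, this implies $\|\Pi X_2\|\le2g/(b_\ell-\mu)$. Moreover $\|\Pi X_1\|\le f$. The projectors $\Pi$ and $X_3X_3^H$ have equal rank, so

$$
\|\Pi-X_3X_3^H\|=\|\Pi\,[X_1\ X_2]\|\le\phi .
$$

The norm of the right-hand side of (2.6) thus differs from $\|X_3^HGx_j\|$ by at most $\Delta_j$. The singular values of $b_jI-N$ lie in $[b_j-\mu,b_j+\mu]$, and (2.5) follows. ∎

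**Corollary 2.4.** *Let $k=1$ and $\mu<b_\ell$. If $\|X_3^HF\|\ge2f(\phi+\mu/b_1)$ and $b_j\ge2\mu$, then $\operatorname{dist}(x_j,\mathcal S_\infty)$ lies between $1/3$ and $3$ times the right-hand side of (1.1).*

*Proof.* Here $\|X_3^HGx_j\|=b_1|x_j^HF|\,\|X_3^HF\|$. The term $\Delta_j=b_1|x_j^HF|\,f(\phi+\mu/b_1)$ is at most half of this. ∎

*Remark.* The two error factors in (1.1) correspond to the blocks $Q_2$ and $Q_3$ that are dropped from the locked vectors in [1, §2.3.1]. Each is small, but their product is multiplied by $b_1/b_j$. The space $\mathcal S_\infty$ includes the locked vectors, so a final Rayleigh–Ritz step on the whole search space cannot remove this error.

## 3. Bounding the attainable residual

Theorem 2.3 requires a fixed filter and a gap. ChASE changes the interval between iterations and gives each vector its own degree. To cover this case we follow only the leading active pair. We show that its Ritz value decreases as long as its residual is above a floor.

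### 3.1. One step of the iteration

**Lemma 3.1.** *Let $v\in\mathcal W^\perp$ be a unit vector with $\theta=v^HAv<\alpha$ and deflated residual $r>0$. Put $b=p(\theta)$ and $\delta=1-b^{-2}$, and let $\eta$ be as in (2.4). If*

$$
r\ge\Phi:=\frac{4L\eta}{\delta\,b},\tag{3.1}
$$

*then $z=B_Wv$ is nonzero and*

$$
\frac{z^HAz}{z^Hz}\le\theta-\frac{7\,\delta\,b^2r^2}{16\,L\,p(\lambda_1)^2}.
$$

*Proof.* Proposition 2.2 applies because $\omega_{k+1}\le\theta<\alpha$. Define $h(\lambda)=(\theta-\lambda)(p(\lambda)^2-b^2)$. We claim that

$$
h(\lambda)\ge\frac{\delta b^2}{\beta-\theta}\,(\lambda-\theta)^2\qquad(\lambda\le\beta).\tag{3.2}
$$

On $[\alpha,\beta]$ this follows from $b^2-p(\lambda)^2\ge b^2-1=\delta b^2$. On $(-\infty,\alpha]$ the function $p^2$ is convex and decreasing. Its chord between $\lambda$ and $\theta$ is therefore at least as steep as its chord between $\theta$ and $\alpha$, whose slope has modulus $\delta b^2/(\alpha-\theta)$. This proves (3.2).

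Let $z_0=p(A_W)v$ and $D=\theta I-A_W$. Since $v^HDv=0$,

$$
Q:=z_0^HDz_0=v^Hh(A_W)v\ge\frac{\delta b^2r^2}{\beta-\theta}\ge\frac{\delta b^2r^2}{L}.\tag{3.3}
$$

Now use the identity $(\theta-\lambda)^2p^2=(\theta-\lambda)h+b^2(\theta-\lambda)^2$. Together with $h\ge0$ and (3.3), it gives

$$
\|Dz_0\|^2\le(\theta-\lambda_1)Q+\frac{\beta-\theta}{\delta}\,Q\le\frac{LQ}{\delta}.
$$

By (3.1) and (3.3) we have $\eta^2\le\delta Q/(16L)$. Since $\|z-z_0\|\le\eta$ and $\|D\|\le L$,

$$
z^HDz\ge Q-2\eta\sqrt{LQ/\delta}-L\eta^2\ge Q-\frac Q2-\frac Q{16}=\frac{7Q}{16}.
$$

The conclusion follows from (3.3) and $\|z\|\le\|p(A)\|=p(\lambda_1)$. ∎

### 3.2. A single tolerance and arbitrary degrees

We make the following assumption on the filter $p$ applied to the leading active pair $(\theta,v)$. Nothing is assumed about the filters applied to the other columns.

**(H)** There are constants $\delta_0>0$ and $K<\infty$ such that, from some iteration on, $\theta<\alpha$, $\;1-p(\theta)^{-2}\ge\delta_0$ and $p(\lambda_1)\le K$.

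Since $\theta$ is known before the filter is chosen, (H) is a condition on the choice of $\alpha$ and $m$.

**Theorem 3.2.** *Run Algorithm 1 with the deflated residual test, using thresholds that are at most $\mathrm{tol}$ and bounded away from zero. Assume (H). Assume also that, from some iteration on, $\Phi$ does not exceed the threshold of the leading pair. Then the algorithm terminates, and its output satisfies*

$$
\|AW-W\operatorname{diag}(\theta_1,\dots,\theta_{\mathsf{nev}})\|_F\le\sqrt{2\,\mathsf{nev}}\;\mathrm{tol}.
$$

*If every threshold equals $\mathrm{tol}$, the condition on $\Phi$ follows from (1.2).*

*Proof.* In an infinite run $W$ is eventually constant. From then on the leading pair always fails the test, so $r\ge\Phi$ and $r$ is bounded away from zero.

The next active space contains $B_Wv$, even if the filtered block is rank deficient. By Lemma 3.1 and (H), the leading Ritz value decreases by at least a fixed positive amount in every iteration. This contradicts $\theta\ge\lambda_1$.

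For the output bound, let $s_i=(A_{i-1}-\theta_iI)w_i$, so that $\|s_i\|=\varepsilon_i\le\mathrm{tol}$. Then

$$
(A-\theta_iI)w_i=s_i+\sum_{j<i}w_j\,(s_j^Hw_i)
$$

is an orthogonal decomposition. Summing the squared norms and using Bessel's inequality gives at most $2\sum_i\varepsilon_i^2$.

Finally, (2.4) and (2.1) give

$$
\Phi\le\frac{2Lk\,\mathrm{tol}^2\,p''(\lambda_1)}{\delta_0\,p(\theta)}\le\frac{2\,\mathsf{nev}\,m^2\,\mathrm{tol}^2}{\delta_0(\alpha-\lambda_1)}\cdot\frac{p(\lambda_1)}{p(\theta)},
$$

which is at most $\mathrm{tol}$ under (1.2). ∎

### 3.3. A square-root locking rule

The bound (2.4) weights each locked vector by its own amplification. This suggests giving each vector its own threshold. Fix the interval $[\alpha,\beta]$, and let $\bar p$ be the filter of the maximal degree $\bar m\ge2$. For $\theta\le\alpha$ define

$$
\varepsilon(\theta)=\min\left\{\mathrm{tol},\ \sqrt{\frac{\chi\,\mathrm{tol}}{\bar p''(\theta)}}\right\},\qquad\chi=\frac{\delta_0}{4L\,\mathsf{nev}}.\tag{3.4}
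$$

**Corollary 3.3.** *Let all filters use the interval $[\alpha,\beta]$ and have degree at most $\bar m$. Lock the leading pair when $\theta\le\alpha$ and $r\le\varepsilon(\theta)$. Assume (H) and $\mathrm{tol}\le3\chi e^2/\bar m^4$. Assume also that no eigenvalue is skipped, in the sense that $\theta_i-\omega_i\le3e/\bar m^2$ for every locked pair. Then Algorithm 1 terminates, however large $\bar p(\lambda_1)$ is.*

*Proof.* We use three facts on $[1,\infty)$, for $2\le m\le\bar m$.

- The ratio $C_{\bar m}'''/C_{\bar m}''$ is nonincreasing, because $C_{\bar m}''$ has only real zeros, all below $1$. Its value at $1$ is $(\bar m^2-4)/5$.
- The ratio $C_m''/C_{\bar m}''$ is nonincreasing and at most $1$. Indeed, the $C_j''$ are multiples of Gegenbauer polynomials, so the zeros of consecutive ones interlace. Hence $C_j''/C_{j+1}''$ has a partial fraction expansion with positive residues. Also $C_j''(1)=j^2(j^2-1)/3$ increases with $j$.
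- We have $C_m''\le C_m''(1)\,C_m$, because $C_m''$ is a nonnegative combination of $C_0,\dots,C_m$.

The first fact gives $\bar p''(\omega_i)\le\exp(3/5)\,\bar p''(\theta_i)\le2\bar p''(\theta_i)$. Therefore $\varepsilon_i^2\,\bar p''(\omega_i)\le2\chi\,\mathrm{tol}$.

Let $p$ be the filter applied to the leading pair. If its degree is $1$, then $\Phi=0$. Otherwise put $b=p(\theta)$ and $t=p''(\theta)/\bar p''(\theta)\le1$. Since $\omega_i\le\theta$, the second fact and (2.4) give $\eta\le k\chi t\,\mathrm{tol}$. Hence $\Phi\le t\,\mathrm{tol}/b\le\mathrm{tol}$. By the third fact,

$$
\Phi^2\le\frac{t\,\mathrm{tol}^2}{b}\le\frac{\bar m^4}{3e^2}\cdot\frac{\mathrm{tol}^2}{\bar p''(\theta)}\le\frac{\chi\,\mathrm{tol}}{\bar p''(\theta)}.
$$

Thus $\Phi\le\varepsilon(\theta)$. The thresholds are at least $\varepsilon(\lambda_1)>0$, so Theorem 3.2 applies. ∎

*Remark.* These results concern termination. They do not certify that the computed pairs are the lowest ones, and the decrease in Lemma 3.1 is not meant as a realistic convergence rate.

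In floating point arithmetic, (3.4) may ask for a residual that cannot be reached. One must then lower the degree or apply $P$ after every step of the three-term recurrence. The latter, familiar option replaces $B_W$ by $p(A_W)$, and the proof of Theorem 3.2 then works with $\Phi=0$.

## 4. Runs that do not terminate

A positive floor in the limit does not by itself exclude termination, because an iterate could pass close to an eigenvector on the way. We now construct runs in which this never happens.

In this section $A$ is diagonal, and subscripts on vectors denote coordinates. One pair $(\theta_1,w)$ with residual $\varepsilon_1$ is locked. For a unit vector $v\perp w$ we have $|w^HAv|\le\varepsilon_1$, so

$$
r^2\le\varrho^2\le r^2+\varepsilon_1^2 .\tag{4.1}
$$

### 4.1. An obstruction that persists

**Lemma 4.1.** *Let the eigenvalues of $A$ be at least $\Delta>0$ apart. Let $v\perp y$ be a unit vector with $\varrho=\|(A-\theta I)v\|\le\Delta/4$, and let $\lambda_j$ be the eigenvalue nearest to $\theta$. Then*

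$$
|y_j|\le\sqrt2\,\varrho\sum_{i\ne j}\frac{|y_i|}{|\lambda_i-\lambda_j|}.
$$

*Proof.* We have $|\lambda_j-\theta|\le\varrho$. Hence $|\lambda_i-\theta|\ge\frac34|\lambda_i-\lambda_j|\ge3\varrho$ for $i\ne j$. This gives $|v_i|\le\frac43\varrho/|\lambda_i-\lambda_j|$ and $|v_j|^2\ge8/9$. Insert both bounds in $|y_jv_j|\le\sum_{i\ne j}|y_iv_i|$. ∎

Now let $n=\ell+1$, $\lambda_\ell\le\alpha$ and $p(\lambda_n)=0$, and write $b_i=p(\lambda_i)$. This filter annihilates the only unwanted eigenvector. Let $w$ be a Ritz vector of an $\ell$-dimensional space $\mathcal S_0$, with no zero coordinate. Once $w$ is locked, the iteration is

$$
\mathcal V_t=\mathcal S_t\cap w^\perp,\qquad\mathcal S_{t+1}=\operatorname{span}(w)+p(A)\mathcal V_t .
$$

**Proposition 4.2.** *Put $s=|w_n|^{-2}\sum_{i\le\ell}|w_i|^2/b_i$. Assume $b_\ell s\ge2$ and $\lambda_n-\lambda_1\le2(\lambda_n-\lambda_\ell)$. Then for every $t\ge1$ there is a vector $y$ with $\mathcal S_t=y^\perp$ and*

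$$
\frac{|w_i|}{2b_i}\le|y_i|\le\frac{|w_i|}{b_i}\quad(i\le\ell),\qquad\frac{s|w_n|}2\le|y_n|\le s|w_n| .\tag{4.2}
$$

*Proof.* Since $w_n\ne0$, the map $p(A)$ is injective on $w^\perp$, and $w$ is not in its range. So every $\mathcal S_t$ has dimension $\ell$.

We show by induction that $\mathcal V_t$ is orthogonal to a vector

$$
a=\sum_{i\le\ell}\psi_iw_ix_i,\qquad\tfrac12\le\psi_i\le1 .
$$

For $t=0$ take $a=(\lambda_nI-A)w/(\lambda_n-\lambda_1)$. This is a combination of $w$ and its residual, both of which are orthogonal to $\mathcal V_0$.

Given $a$ for $\mathcal V_t$, define

$$
\sigma=|w_n|^{-2}\sum_{i\le\ell}\frac{\psi_i|w_i|^2}{b_i}\in[s/2,s],\qquad
y=\sum_{i\le\ell}\frac{\psi_iw_i}{b_i}\,x_i-\sigma w_nx_n .
$$

Then $w^Hy=0$ and $p(A)y=a$. Hence $\mathcal S_{t+1}=y^\perp$, and $y$ satisfies (4.2).

The vector $y+\sigma w=\sum_{i\le\ell}(\sigma+\psi_i/b_i)w_ix_i$ is orthogonal to $\mathcal V_{t+1}$. Its coefficients $\sigma+\psi_i/b_i$ lie in $[\sigma,2\sigma]$, because $1/b_i\le1/b_\ell\le s/2\le\sigma$. Dividing by $2\sigma$ completes the induction. ∎

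### 4.2. Sharpness of the threshold

**Theorem 4.3.** *Let $A=\operatorname{diag}(-3,-2,0)$, $[\alpha,\beta]=[-1,1]$ and $\mathsf{nev}=\ell=2$. Let the first iteration use any even degree, and let all later iterations use the filter $p$ of an odd degree $m$. Put $\Gamma=p(\lambda_1)/p(\lambda_2)$, and suppose that*

$$
0<\varepsilon\le\mathrm{tol}\le10^{-3},\qquad\Gamma\varepsilon^2\ge100\,\mathrm{tol}.
$$

*Then there is a starting block for which Algorithm 1 locks a vector with residual at most $\varepsilon$ in the first iteration, after which the leading active pair always has $r>\mathrm{tol}$.*

*The same holds for $A\oplus(-I_d)$ with $\ell=2+d$, for any $d\ge1$, even if $\alpha$ is reset to the largest Ritz value after every iteration, as in [7].*

*Proof.* Put $h=10\,\mathrm{tol}\le10^{-2}$ and $\zeta=(h/\Gamma)^{1/2}$, so that $10\zeta^2\le\varepsilon^2\le10^{-6}$. Take the real unit vector $w=(w_1,\zeta/4,\zeta)^T$. Its Rayleigh quotient is $\theta_1=-3+\frac{49}{16}\zeta^2$. Its residual is at most $\|(A+3I)w\|<\sqrt{10}\,\zeta\le\varepsilon$.

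Let $\mathcal S_0=y^\perp$ with $y=(A-\theta_1I)w$. Then $w$ is a Ritz vector of $\mathcal S_0$. The first filter does not vanish on the spectrum, so some starting block is mapped to $\mathcal S_0$. For this $y$, direct evaluation gives $|y_1/y_3|\le3\zeta$ and $12\le|y_3/y_2|\le13$.

We have $p(0)=0$ and $b_2s=w_1^2/h+1/16\in[0.99/h,\,1.001/h]$, so Proposition 4.2 applies. For $t\ge1$ it gives

$$
\left|\frac{y_1}{y_3}\right|\le\frac2{b_1s\zeta}\le3\zeta,\qquad
\frac{1.98}h\le2b_2s\le\left|\frac{y_3}{y_2}\right|\le8b_2s\le\frac{8.01}h .\tag{4.3}
$$

Thus for all $t\ge0$ we have $|y_1|\le10^{-3}|y_3|$ and $12\le|y_3/y_2|\le8.01/h$.

The active unit vector $v$ is orthogonal to $w$ and $y$. Hence $|v_1|\le2\zeta$ and $|v_3|\le(|y_1|+|y_2|)/|y_3|<0.1$. Its Ritz value $\theta=-2-|v_1|^2+2|v_3|^2$ is within $0.02$ of $\lambda_2$. In particular, $w$ is the leading Ritz vector of $\mathcal S_0$.

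If $r\le\mathrm{tol}$, then $\varrho\le\sqrt2\,\mathrm{tol}$ by (4.1). Lemma 4.1 with $j=2$ would give

$$
1\le2\,\mathrm{tol}\left(10^{-3}+\frac12\right)\frac{8.01}{h}<0.81,
$$

a contradiction.

For $A\oplus(-I_d)$, append the $d$ new coordinate vectors to the starting block. The iteration decouples. The largest Ritz value is always $-1$, so the interval never changes, and the leading active vector is always $v$. ∎

*Remark.* Take $\varepsilon=\mathrm{tol}=100/\Gamma$ and let $m\to\infty$. For $t\ge1$, (4.3) gives $\theta=\lambda_2+O(\mathrm{tol}^2)$, so $p(\theta)/p(\lambda_2)\to1$ and (H) holds. Also $\omega_2\to\lambda_2$, and (2.1) gives $\Phi=O(\mathrm{tol})$ with an absolute constant.

The condition $\Phi\le\mathrm{tol}$ of Theorem 3.2 therefore cannot be relaxed by more than an absolute constant. Its simplified form (1.2) cannot be relaxed by more than a factor $O(m^2)$. The case $\varepsilon<\mathrm{tol}$ shows that a square-root condition is unavoidable: for this matrix, a safe locking threshold must be below $10\,(\mathrm{tol}/\Gamma)^{1/2}$.

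### 4.3. Optimized degrees and a random start

The experiments in [1] use $\mathrm{tol}=10^{-10}$, degree $20$ in the first iteration, and optimized degrees capped at $36$ afterwards. We need only the following property of the optimization.

**(D)** The active vectors receive degree $36$ whenever the degree predicted for the leading pair, $\ln(r/\mathrm{tol})/\ln|\rho|$, is at least $36$.

Here $|\rho|$ is evaluated at the leading Ritz value, and the prediction is infinite if $|\rho|=1$.

**Theorem 4.4.** *Let*

$$
A=\operatorname{diag}\left(-\tfrac{17}8,\ -1.0002,\ -1,\ \cos\tfrac{\pi}{72}\right),
$$

*with the fixed interval $[\alpha,\beta]=[-1,1]$, $\mathsf{nev}=2$, $\ell=3$ and $\mathrm{tol}=10^{-10}$. Start Algorithm 1 from a standard complex Gaussian block. Use degree $20$ in the first iteration and a rule satisfying (D) afterwards.*

*With probability greater than $0.9$, one vector is locked in the first iteration, and the leading active pair has $r>10^{-7}$ from then on. Without locking, a second iteration of degree $36$ would almost surely return three exact eigenpairs.*

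*Proof.* Let $q_i$ and $b_i$ be the values at $\lambda_i$ of the filters of degrees $20$ and $36$. Since $|\rho_1|=4$ and $\ln|\rho_2|\le0.02$,

$$
q_1>5\cdot10^{11},\qquad\tfrac1{129}\le b_1/q_1^2\le\tfrac1{128},\qquad1\le q_2\le1.09,\qquad1\le b_2\le1.28,
$$

$$
q_3=b_3=1,\qquad q_4=\cos\tfrac{5\pi}{18}\in[0.642,0.643],\qquad b_4=0 .
$$

*The event.* Let $\gamma$ be a unit normal of the starting space. The vector $(|\gamma_i|^2)$ is uniformly distributed on the simplex. Hence $\min_i|\gamma_i|^2\ge1/120$ has probability $(29/30)^3>0.9$. We work on this event and put $\tau=1-|\gamma_1|^2\in[1/40,1]$.

*The first iteration.* After the first filter the search space is $\mathcal S_0=u^\perp$, where $u_i=\gamma_i/q_i$. By the secular equation for a compression to a hyperplane [14], the leading Ritz pair satisfies $\lambda_1<\theta_1<\lambda_2$ and

$$
w=\nu\,(A-\theta_1I)^{-1}u,\qquad
\frac{|u_1|^2}{\theta_1-\lambda_1}=\Sigma:=\sum_{i>1}\frac{|u_i|^2}{\lambda_i-\theta_1},\qquad
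\nu=\frac{|w_1u_1|}{\Sigma}.
$$

The term $i=3$ gives $\Sigma\ge1/135$, so $\theta_1-\lambda_1<10^{-20}$. Consequently:

- $q_i(\lambda_i-\theta_1)$ lies in $[1.12,1.23]$ for $i=2,3$ and in $[2,2.01]$ for $i=4$;
- $q_i^2(\lambda_i-\theta_1)$ lies in $[1.12,1.34]$ for $i=2,3,4$, so that $0.74\,\tau\le\Sigma\le0.9\,\tau$.

It follows that $\nu\le1.1\cdot10^{-10}$ and $1-|w_1|^2\le10^{-20}$. Since $\|u\|^2\le2.5\,\tau$, the residual of $w$ is

$$
\varepsilon_1=\nu\|u\|\le\frac{\sqrt{2.5/\tau}}{0.74\,q_1}<3\cdot10^{-11}.
$$

Thus $w$ is locked.

*The size of the locking error.* From $b_1\nu^2=|w_1|^2(b_1/q_1^2)|\gamma_1|^2/\Sigma^2$ we obtain

$$
\frac1{12600}\le b_1\nu^2\le\frac1{70\,\tau^2}.
$$

For $i>1$ we have $|w_i|=\nu|\gamma_i|/(q_i(\lambda_i-\theta_1))$. Therefore

$$
b_1|w_4|^2\le\frac17,\qquad b_1|w_4w_j|\ge\frac1{4\cdot10^6}\ \ (j=2,3),\qquad\left|\frac{w_i}{w_j}\right|\le20\ \ (i,j>1).
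$$

The first inequality gives $b_3s\ge6$. Also $\lambda_4-\lambda_1\le2(\lambda_4-\lambda_3)$. So Proposition 4.2 applies for as long as the degree is $36$.

*The later iterations.* Suppose that the first $t\ge0$ iterations after locking have used degree $36$, and write $\mathcal S_t=y^\perp$. Let $\{j,j'\}=\{2,3\}$. For $t\ge1$, (4.2) gives $|y_j|\ge|w_j|/2.56$, and hence

$$
\left|\frac{y_1}{y_j}\right|\le\frac{2.56}{b_1|w_j|}\le1,\qquad\left|\frac{y_{j'}}{y_j}\right|\le52,
$$

$$
\left|\frac{y_4}{y_j}\right|\le2.56\sum_{i\le3}\frac{|w_i|^2}{b_i|w_4w_j|}\le2.56\,(4\cdot10^6+800)\le1.03\cdot10^7 .
$$

The same three numerical bounds hold for $t=0$, where $y=u$.

Let $(\theta,v)$ be the leading active pair. The active space has dimension $2$, so $\theta\le\lambda_3$ by interlacing. Since $v\perp w$, we have $|v_1|^2\le10^{-20}$ and $\theta\ge\lambda_2-2\cdot10^{-20}$. The eigenvalue nearest to $\theta$ is therefore $\lambda_2$ or $\lambda_3$.

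Apply Lemma 4.1 with $\Delta=2\cdot10^{-4}$. Either $\varrho>5\cdot10^{-5}$, or

$$
1\le\sqrt2\,\varrho\left(1+\frac{52}{2\cdot10^{-4}}+\frac{1.03\cdot10^7}{1.99}\right)\le8\cdot10^6\,\varrho .
$$

In both cases $r>10^{-7}$ by (4.1). The pair is not locked, and its predicted degree exceeds $\ln(10^3)/0.021>36$. By (D) the next iteration again uses degree $36$, which completes the induction.

Finally, $x_4\notin\mathcal S_0$ almost surely. Applying the filter of degree $36$ to all of $\mathcal S_0$ therefore gives $\operatorname{span}(x_1,x_2,x_3)$. ∎

*Remark.* After locking, the condition number estimate of [1] for this run is $|\rho_2|^{36}\approx2$, so it gives no warning. Placing $\lambda_4$ at a zero of the filter serves to control every iterate. The limiting floor of Theorem 2.3 does not depend on that choice.

## 5. Summary and conclusions

A locked eigenvalue continues to influence Chebyshev filtered subspace iteration. When the locked vectors are projected out only once per filter, the active block is iterated with the compression of $p(A)$ rather than with $p$ of the compressed matrix. The difference is quadratic in the locking error, but it carries the full amplification of the locked eigenvalues.

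We have bounded the resulting floor from both sides for a fixed filter. With the deflated residual test and assumption (H), we have proved termination for varying degrees and intervals, under a condition that is sharp up to an absolute constant. If the amplification is large compared with $1/\mathrm{tol}$, locking at the output tolerance can prevent termination. Under the hypotheses of Corollary 3.3, the square-root rule (3.4) restores it. Like the estimates of [1], this rule uses only Ritz values, degrees and spectral bounds.

All statements concern Algorithm 1 in exact arithmetic. We have not run numerical experiments, and we make no claim about how often the effect occurs in applications or in a particular release of the library.
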